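# Nonlocal nonlinear image denoising in almost linear time: Convex edge-preserving pair potentials with Gaussian ANOVA kernels of fixed window size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast summation allows the quadratic nonlocal denoising model to be solved with a dense Gaussian ANOVA kernel that is never stored. We prove that this saving extends to nonlinear and nonsmooth models. Our energies consist of a separable convex Lipschitz fidelity and a potential $\psi(u_i-u_j)$ summed over all pairs of $n$ pixels, with weights from $\mathsf L$ Gaussian windows of fixed size. The potential must be even and convex, have a concave derivative on the positive axis, and be efficiently approximable by piecewise polynomials. Examples are anisotropic nonlocal total variation, $|t|^p$ for $1\le p\le2$, and the Huber, Charbonnier, and log-cosh potentials. For $b$-bit data and an efficiently evaluable fidelity, a deterministic algorithm reaches energy error $2^{-b}$ in time $(\mathsf Ln)^{1+o(1)}\operatorname{poly}(b)$. Regularization weights, bandwidths, and smoothing parameters enter this bound only through their bit lengths. The method preconditions the energy by exponential interactions whose gradients can be inverted in closed form, and reduces it to minimum-cost flows on sparse networks. The results are theoretical, and no implementation is reported.

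## 1. Introduction

Image denoising seeks to recover a picture from corrupted measurements while keeping its edges and textures. Variational models address edges by penalizing large intensity differences less than quadratically, as in total variation [21]. Nonlocal models address textures by comparing pixels with similar surroundings, wherever they lie in the image [8]. Gilboa and Osher [14] combined the two principles.

The obstacle to using such models in full is that $n$ pixels have about $n^2/2$ interactions. These are usually truncated to a search neighborhood. Miniguano-Trujillo, Pearson, and Goddard [19] showed how to retain all of them in the quadratic model. They use the extended Gaussian ANOVA kernel of [20], apply it with the Nonequispaced Fast Fourier Transform (NFFT), and precondition the resulting linear system. They name other classes of imaging problems as a direction for future work. Here we ask whether a dense kernel remains affordable when the regularizer preserves edges, so that the optimality condition is nonlinear and may be set-valued.

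The available methods give up either speed or accuracy. Network flow algorithms solve convex pairwise models to high accuracy [15, 2, 10], now in time almost linear in the number of edges [12, 7]. For a dense kernel this is $n^{2+o(1)}$. High-accuracy methods for $p$-norms [1, 16] also take an explicit list of terms as input. First-order methods [11] can use fast summation, but their iteration bounds are polynomial in the inverse accuracy or in a condition number. Sparse approximations of the energy have a similar defect: the construction of [23] represents the cuts of an $m$-clique within $1+\epsilon$ using $O(m\epsilon^{-1/2}\log\log\epsilon^{-1})$ arcs, and its exact version is quadratic. For low-dimensional kernel graphs, almost linear high-accuracy solvers are known for Laplacian systems [4], which correspond to the quadratic potential.

The same difficulty appears in fully connected conditional random fields with Gaussian weights. Even with two labels, exact graph cuts are regarded as prohibitive, and mean-field or move-making approximations are used instead [17, 22].

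To our knowledge, no previous method for dense nonlocal total variation or its Huber variant is both subquadratic in $n$ and polylogarithmic in the accuracy and the model parameters. We obtain an almost linear bound for a class containing both. Our contributions are the following.

- For Gaussian windows of fixed size, separable convex fidelities, and the convex edge-preserving potentials of Assumption 2.1, we minimize the dense energy to within $2^{-b}$ in time $(\mathsf Ln)^{1+o(1)}\operatorname{poly}(b)$ (Theorem 2.2).
- We show that, after a negligible smoothing, each such potential has a second derivative within a factor $O(b^3)$ of a sum of shifted exponentials. This sum gives a nonlinear preconditioner built from *exponential cliques*.
- We invert the gradient of an exponential clique explicitly. We also approximate each of its Bregman divergences, up to a factor $O(b)$ and a negligible additive error, by a network of nearly linear size.
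- For the same kernels, we deduce almost linear time bounds for evaluating the objective of bilevel parameter learning and for globally minimizing two-label fully connected fields, both to additive error $2^{-b}$.

Several ingredients are borrowed. The outer iteration is the Bregman gradient method for relatively smooth functions [6, 18]. The inner iteration adapts an idea of Axiotis et al. [5], who minimize sums of submodular set functions by repeatedly approximating their residuals with graphs. Their overhead is polynomial in the size of the largest summand, whereas our summands are continuous and may involve every pixel. Our factorization of the kernel is a form of the Gaussian gridding behind the NFFT [13]. Lemma 4.4 is related to well-separated pair decompositions [9] and to sampling pairs according to their distance in a ranking [3].

The paper is organized as follows. Section 2 states the model, the main theorem, and the flow result that we use. Section 3 gives a nonnegative version of the Fast Gauss Transform. Section 4 constructs the preconditioner and proves the theorem. Section 5 contains applications, and Section 6 discusses the scope of the results.

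### 1.1. Notation and concepts

Vectors are bold, $(t)_+=\max\{t,0\}$, and $\operatorname{nnz}(\mathbf a)$ counts nonzero entries. A *$B$-bit number* is a rational whose numerator and denominator have modulus at most $2^B$. It is *dyadic* if its denominator is a power of two. We write $X\asymp Y$ when $X$ and $Y$ agree up to absolute constant factors. Other implied constants may depend on the window size $d$ and on the polynomials in Assumption 2.1.

A *selection* $\Pi$ maps $\mathbf u\in\mathbb R^n$ to a list of its coordinates, possibly with repetitions. If $F$ is convex and $F-\langle\mathbf w,\cdot\rangle$ is bounded below, the *residual of $F$ at $\mathbf w$* is
$$R=F-\langle\mathbf w,\cdot\rangle-\inf\big(F-\langle\mathbf w,\cdot\rangle\big)\ge0 .$$
When $\mathbf w=\nabla F(\mathbf v)$, this is the Bregman divergence of $F$ based at $\mathbf v$.

## 2. Preliminaries on variational denoising and network flows

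### 2.1. Nonlocal denoising

Pixel $i$ carries feature windows $\mathsf W_{1,i},\dots,\mathsf W_{\mathsf L,i}\in\mathbb R^d$, typically taken from a patch of the noisy image $\mathbf f$. Shorter windows are padded with zeros. The weights are
$$\gamma_{ij}=\sum_{\ell=1}^{\mathsf L}\alpha_\ell\exp\big(-\sigma_\ell^{-2}\|\mathsf W_{\ell,i}-\mathsf W_{\ell,j}\|_2^2\big),\qquad \alpha_\ell\ge0,\quad\sum_\ell\alpha_\ell\le1 .\tag{2.1}$$
The ANOVA kernel of [19] has $\alpha_\ell=1/\mathsf L$, a common bandwidth, and $d=3$. With intensities scaled to $[0,1]$, we minimize
$$\mathcal E(\mathbf u)=\sum_{i=1}^n\phi_i(u_i)+\mu\sum_{i<j}\gamma_{ij}\,\psi(u_i-u_j),\qquad\mathbf u\in[0,1]^n .\tag{2.2}$$
Taking $\phi_i(t)=\frac\lambda2(t-f_i)^2$ and $\psi(t)=t^2/2$ gives the lower-level problem of [19]. Taking $\psi(t)=|t|$ gives anisotropic nonlocal total variation.

### 2.2. The choice of potentials

**Assumption 2.1.** An integer $b\ge\log_2(2\mathsf Ln)$ is given, and the following hold.

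1. The features, the weights $\alpha_\ell$, and the positive parameters $\sigma_\ell,\mu$ are $b$-bit numbers.
2. Each $\phi_i$ is convex and $2^b$-Lipschitz on $[0,1]$. It can be evaluated at a $B$-bit point to within $2^{-B}$ in time $\operatorname{poly}(b,B)$.
3. The function $\psi:\mathbb R\to\mathbb R$ is even and convex, with $\psi(0)=0$. It is $2^b$-Lipschitz on $[-2,2]$, and $\psi'$ exists and is concave on $(0,2)$.
4. For every $B$, a piecewise polynomial with rational data that is within $2^{-B}$ of $\psi$ on $[-2,2]$ can be computed in time $\operatorname{poly}(b,B)$.

Item 3 says that the curvature of $\psi$ does not increase with the size of the jump. It permits a kink at the origin.

Items 3 and 4 hold for the Huber function with threshold $\varepsilon$ and for
$$|t|^p\ \ (1\le p\le2),\qquad\sqrt{t^2+\varepsilon^2}-\varepsilon,\qquad\varepsilon\log\cosh(t/\varepsilon),\qquad|t|-\varepsilon\log(1+|t|/\varepsilon),$$
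with $b$-bit parameters. The Huber function is already piecewise polynomial. Each of the others extends analytically from $[s,2s]$, $0<s\le1$, to the disc $|z-3s/2|\le s$, where it has modulus $2^{O(b)}$. Hence Taylor polynomials of degree $O(b+B)$ on $O(b+B)$ dyadic intervals, together with zero near the origin, give item 4.

**Theorem 2.2.** *Fix the window size $d$. Under Assumption 2.1, a deterministic algorithm computes $\mathbf u\in[0,1]^n$ with*
$$\mathcal E(\mathbf u)\le\min_{[0,1]^n}\mathcal E+2^{-b}.$$
*It solves $O(b^6)$ minimum-cost flow problems, each with $O(\mathsf Ln\,b^{d+6})$ arcs and $O(b)$-bit integer data, and uses $\mathsf Ln\operatorname{poly}(b)$ further time. Its total time is $(\mathsf Ln)^{1+o(1)}\operatorname{poly}(b)$.*

The guarantee concerns the exact kernel (2.1). The features may have any distribution, and the fidelity need not be strongly convex.

### 2.3. Preliminaries on network flows

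We use the following theorem of van den Brand et al. [7].

**Theorem 2.3.** *Consider a minimum-cost flow problem with $m$ arcs, integer demands and capacities bounded by $U\ge2$, and integer costs of modulus at most $C\ge2$. An integral optimal flow can be computed deterministically in time $m^{1+o(1)}\log U\log C$.*

A *network function* has the form
$$N(\mathbf x)=\min_{\mathbf z}\sum_eC_e\,\big(y_{p(e)}-y_{q(e)}-r_e\big)_+,\qquad\mathbf y=(\mathbf x,\mathbf z,0),\quad C_e\ge0 .$$
We view each term as an arc from $p(e)$ to $q(e)$ with capacity $C_e$ and cost $r_e$. The coordinates of $\mathbf z$ are auxiliary nodes, and the last coordinate of $\mathbf y$ is the *ground*.

**Lemma 2.4.** *Let $N_c$ be network functions whose capacities and costs lie in $2^{-B}\mathbb Z$, and let $\Pi_c$ be selections. Two minimum-cost flow computations, of size linear in $n$ and the total number of arcs, give a minimizer $\mathbf u\in2^{-B}\mathbb Z^n$ of $\sum_cN_c(\Pi_c\mathbf u)$, with value $N^*$. They also give vectors $\boldsymbol\Delta_c$ with entries in $2^{-B}\mathbb Z$ and numbers $e_c$ such that*
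$$N_c(\mathbf x)\ge\langle\boldsymbol\Delta_c,\mathbf x\rangle+e_c\ \text{ for all }\mathbf x,\qquad\sum_c\Pi_c^\top\boldsymbol\Delta_c=\mathbf 0,\qquad\sum_ce_c=N^* .$$
*If $N_c$ has no arc at the ground, the entries of $\boldsymbol\Delta_c$ sum to zero.*

*Proof.* Glue the networks along the pixels and the ground, subdividing loops and parallel arcs if necessary. Let $\varphi$ be a minimum-cost circulation that is integral in units of $2^{-B}$. Since $C_e(t)_+=\max_{0\le\varphi_e\le C_e}\varphi_et$, linear programming duality gives $N^*=-\sum_e\varphi_er_e$.

Let $\boldsymbol\Delta_c$ list the net outflows at the arguments of $N_c$ along its own arcs, and let $e_c=-\sum_{e\in N_c}\varphi_er_e$. The claims about $\boldsymbol\Delta_c$ and $e_c$ follow from $C_e(t)_+\ge\varphi_et$ and conservation of flow.

To recover $\mathbf u$, add a root to the residual graph of $\varphi$, joined to every node at cost zero. This graph has no negative cycle. Send one unit from the root to every node at minimum cost, with all capacities larger than the number of nodes. The support of this flow reaches every node and consists of shortest-path arcs, so a graph search gives all distances from the root. Their negatives, shifted to vanish at the ground, satisfy complementary slackness with $\varphi$ and are therefore optimal. ∎

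## 3. A nonnegative Fast Gauss Transform

Fourier expansions factor the kernel using terms of both signs, which do not give convex summands in (2.2). We need a factorization that is both sparse and nonnegative.

**Lemma 3.1.** *Let $\delta\in(0,1/2]$ be a power of two. In time $\mathsf Ln\operatorname{poly}(b,\log\delta^{-1})$ one can compute a power of two $Q$ and nonnegative integer vectors $\mathbf a_g$ such that*
$$\tilde\gamma_{ij}:=Q^{-2}\sum_ga_{g,i}a_{g,j}\qquad\text{satisfies}\qquad|\tilde\gamma_{ij}-\gamma_{ij}|\le\delta .$$
*Moreover, $\sum_g\operatorname{nnz}(\mathbf a_g)\le\mathsf LnP$ with $P=O(\log^d\delta^{-1})$, while $a_{g,i}\le2Q$ and $Q=O(\sqrt{\mathsf LP}/\delta)$.*

*Proof.* Put $r=\lceil\sqrt{\ln(25d/\delta)}\rceil$ and $\eta=3e^{-2r^2}$, so that $2d\eta\le\delta^2/100$. For $x\in\mathbb R$ and $k\in\mathbb Z$, define
$$\Phi_k(x)=\Big(\frac{2}{r\sqrt\pi}\Big)^{1/2}e^{-2(x-k/r)^2}.$$
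Completing the square and applying Poisson summation gives
$$\sum_k\Phi_k(x)\Phi_k(y)=e^{-(x-y)^2}\sum_{m\in\mathbb Z}e^{-\pi^2m^2r^2/4}e^{\pi\mathrm imr(x+y)}=e^{-(x-y)^2}(1+\vartheta),\qquad|\vartheta|\le\eta .$$
The tails satisfy
$$\sum_{|x-k/r|>r}\Phi_k(x)^2\le\frac{2e^{-2r^2}}{r\sqrt\pi}\sum_ke^{-2(x-k/r)^2}\le\frac{2e^{-2r^2}}{r\sqrt\pi}\Big(1+r\sqrt{\pi/2}\Big)\le\eta .$$

For pixel $i$, take the tensor product of these sequences over the coordinates of $\mathsf W_{\ell,i}/\sigma_\ell$, multiply by $\sqrt{\alpha_\ell}$, and concatenate over $\ell$. The resulting vectors have squared norm at most $2$. Their inner products are within $(1+\eta)^d-1\le2d\eta$ of $\gamma_{ij}$.

Discarding the tails leaves at most $P=(2r^2+1)^d$ entries per window and removes squared norm at most $2d\eta$. Round the remaining entries to nonnegative multiples of $1/Q$, with error at most $1/Q$, where $Q$ is the least power of two above $10\sqrt{\mathsf LP}/\delta$. In total each vector moves by at most $\delta/5$. The error in an inner product is thus at most $2\sqrt2\,\delta/5+\delta^2/25+\delta^2/100<\delta$. Sorting the nonzero entries by window and grid point $g$ produces the vectors $\mathbf a_g$. ∎

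The factorization also evaluates nonlinear sums.

**Lemma 3.2.** *Let $\chi$ be a piecewise polynomial on $[-1,1]$ whose rational description has length at most $B$. Let $\mathbf u\in[0,1]^n$ have $B$-bit dyadic entries, and suppose $nQ\le2^B$. All sums $\sum_j\tilde\gamma_{ij}\chi(u_i-u_j)$ can be computed in time $\big(n+\sum_g\operatorname{nnz}(\mathbf a_g)\big)\operatorname{poly}(B)$.*

*Proof.* For each $g$, sort the support of $\mathbf a_g$ by intensity and form the prefix sums of $a_{g,j}u_j^k$ up to the degree of $\chi$. For fixed $i$, the indices $j$ for which $u_i-u_j$ lies in a given piece of $\chi$ form a contiguous range. Locate it by bisection and expand the polynomial by the binomial theorem. ∎

## 4. Preconditioning under a new potential

We absorb $\mu$ into $\psi$ and multiply the energy by $2^{-2b}$. From now on $\mu=1$, the potential is $1$-Lipschitz on $[-2,2]$, and the target error is $2^{-3b}$.

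### 4.1. Change of potential

Let $\tau=2^{-\beta}\le1/2$. Let $\Lambda_\tau$ be the triangular probability density on $[-\tau,\tau]$, and put $\bar\psi=\psi*\Lambda_\tau+\tau t^2/2$. Then
$$k(t):=\bar\psi''(t)=\tau+\frac{\psi(t+\tau)-2\psi(t)+\psi(t-\tau)}{\tau^2}.\tag{4.1}$$

**Lemma 4.1.** *We have $|\bar\psi-\psi|\le2\tau$ on $[-1,1]$. On $[0,3/2]$, the even function $k$ is nonincreasing and $4\tau^{-2}$-Lipschitz, with values in $[\tau,3/\tau]$.*

*Proof.* The bounds follow from convexity and the Lipschitz condition. Almost everywhere, $\tau^2k'(t)=\psi'(t+\tau)-2\psi'(t)+\psi'(t-\tau)$. For $t>\tau$ this is nonpositive by concavity. For $0<t<\tau$, use that a nonnegative concave function is subadditive:
$$\psi'(t+\tau)\le\psi'(\tau-t)+2\psi'(t).$$
Since $\psi'$ is odd, again $k'(t)\le0$. ∎

We now replace $k$ by exponentials. Their centers accumulate wherever $k$ falls steeply, as it does at the Huber threshold.

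**Lemma 4.2.** *In time $\operatorname{poly}(b,\beta)$ one can compute $J=O(\beta^3)$ triples $(\omega,h,\theta)$ of $O(\beta)$-bit dyadic numbers, with $\omega,h$ powers of two and $\theta\in[0,1]$, such that*
$$k_0(t)=\sum_{(\omega,h,\theta)}32\,\omega\big(2e^{-|t|/h}+e^{-|t-\theta|/h}+e^{-|t+\theta|/h}\big)$$
*satisfies $k\le k_0\le512Jk$ on $[-1,1]$.*

*Proof.* Put $M=2\beta$, and let $h_0$ be the largest power of two with $Mh_0\le\tau^3/8$. Lemma 4.1 gives
$$k(t+Mh_0)\ge k(t)/2\qquad(0\le t\le1).\tag{4.2}$$
By (4.1) we can compute values $\tilde k(t)\in[k(t)/2,2k(t)]$.

Consider each power of two $\omega\in[\tau/8,1/\tau]$ with $\tilde k(0)\ge\omega$. Bisection finds $t_\omega\in h_0\mathbb Z\cap[0,1]$ such that $\tilde k(t_\omega)\ge\omega$ and either $t_\omega=1$ or $\tilde k(t_\omega+h_0)<\omega$. Thus $k(t_\omega)\ge\omega/2$. If $t_\omega<1$, then also $k(t_\omega)<4\omega$ by (4.2).

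Include every triple with $h\in[h_0,1]$ a power of two and $\theta=t_\omega-rh\ge0$, where the integer $r$ satisfies either $M\le r<2M$, or $h=h_0$ and $0\le r<M$. There are $O(\beta^3)$ such triples.

For the lower bound, take $t\in[0,1]$ and choose $\omega$ with $4\omega\le k(t)<8\omega$. This value of $\omega$ was considered, and $t\le t_\omega$. If $t_\omega-t<Mh_0$, take $h=h_0$. Otherwise take $h$ with $Mh\le t_\omega-t<2Mh$. The choice $r=\lfloor(t_\omega-t)/h\rfloor$ gives an included triple with $t\le\theta<t+h$. Hence $k_0(t)\ge32\omega/e\ge k(t)$.

For the upper bound, fix a triple and $\theta'\in\{0,\pm\theta\}$. If $|t|\le t_\omega+Mh_0$, then $k(t)\ge\omega/4$. Otherwise $|t-\theta'|\ge rh+Mh_0\ge Mh$, so
$$\omega e^{-|t-\theta'|/h}\le\tau^{-1}e^{-M}\le\tau\le k(t).$$
In both cases $\omega e^{-|t-\theta'|/h}\le4k(t)$. Summing proves the claim. ∎

Define
$$\Psi(t)=|t|+e^{-|t|}-1,\qquad\Psi'(t)=\operatorname{sgn}(t)\big(1-e^{-|t|}\big),\qquad\Psi''(t)=e^{-|t|}.$$
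An *exponential clique* with positive integer weights $a_1,\dots,a_m$ is the function
$$G(\mathbf x)=\sum_{p<q}a_pa_q\Psi(x_p-x_q).$$
The even potential
$$\psi_0(t)=\sum_{(\omega,h,\theta)}32\,\omega h^2\Big[2\Psi\Big(\frac th\Big)+\Psi\Big(\frac{t-\theta}h\Big)+\Psi\Big(\frac{t+\theta}h\Big)\Big]\tag{4.3}$$
has second derivative $k_0$.

The coefficients $2,1,1$ have a purpose. Fix $g$ and a triple, and give each pixel in the support of $\mathbf a_g$ two copies, at $u_i/h$ and $(u_i+\theta)/h$, both of weight $a_{g,i}$. Up to a constant, the exponential clique on these copies equals the bracket in (4.3), evaluated at $t=u_i-u_j$ and summed over $i<j$ with weights $a_{g,i}a_{g,j}$. Consequently $\sum_{i<j}\tilde\gamma_{ij}\psi_0(u_i-u_j)$ is, up to a constant, a sum of scaled exponential cliques of total size at most $2J\sum_g\operatorname{nnz}(\mathbf a_g)$.

### 4.2. Exponential cliques

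Fix an exponential clique $G$ and write $A=\sum_pa_p$. Call $\mathbf w$ *interior* if its entries sum to zero and $G-\langle\mathbf w,\cdot\rangle$ is coercive on $\mathbf 1^\perp$. The zero vector is interior. Every interior vector equals $\nabla G(\mathbf v)$ for some $\mathbf v$, and so $|w_p|\le a_pA$.

#### 4.2.1. An explicit inverse

The equation $\nabla G(\mathbf v)=\mathbf w$ is dense and nonlinear. After sorting, it separates into scalar quadratic equations.

**Lemma 4.3.** *Let $\mathbf w=\nabla G(\mathbf v)$, with indices ordered so that $w_p/a_p$ is nondecreasing. Put $s_0=s_m=0$ and*
$$s_j=\Big(\sum_{q\le j}a_q\Big)\Big(\sum_{p>j}a_p\Big)-\sum_{p>j}w_p\qquad(1\le j<m).$$
*For $1\le j\le m$, set*
$$D_j=\frac{s_j-s_{j-1}}{a_j},\qquad A_j^\pm=\frac12\Big(a_j+\sqrt{D_j^2+2(s_j+s_{j-1})+a_j^2}\pm D_j\Big).$$
*Then, for $1\le j<m$, we have $s_j>0$ and*
$$v_{j+1}-v_j=\ln\big(A_j^-A_{j+1}^+/s_j\big).\tag{4.4}$$
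*If $A\le2^B$ and $\mathbf w\in2^{-B}\mathbb Z^m$, then $\mathbf v$, normalized by $v_1=0$, can be computed to within $2^{-B}$ in time $m\operatorname{poly}(B)$.*

*Proof.* We have $w_p/a_p=\sum_qa_q\Psi'(v_p-v_q)$, and the map $t\mapsto\sum_qa_q\Psi'(t-v_q)$ is strictly increasing. Hence $v_1\le\dots\le v_m$. When the equations with $p>j$ are summed, their internal terms cancel, which leaves
$$s_j=\sum_{q\le j<p}a_qa_pe^{v_q-v_p}.$$
Let $X_j=\sum_{q\le j}a_qe^{v_q-v_j}$ and $Y_j=\sum_{p\ge j}a_pe^{v_j-v_p}$. Both lie in $[a_j,A]$, and
$$s_j=X_j(Y_j-a_j),\qquad s_{j-1}=(X_j-a_j)Y_j .$$
Therefore $Y_j-X_j=D_j$ and $(X_j+Y_j-a_j)^2=D_j^2+2(s_j+s_{j-1})+a_j^2$. It follows that $X_j=A_j^-$ and $Y_j=A_j^+$. The identity $s_j=X_jY_{j+1}e^{v_j-v_{j+1}}$ gives (4.4).

For the last claim, each $s_j$ is computed exactly and lies in $[2^{-B},A^2]$, while $A_j^\pm\in[1,A]$. Since $m\le2^B$, working precision $O(B)$ suffices. ∎

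#### 4.2.2. Sparse representation

The residuals of $G$ will be expressed through
$$H(t)=\int_0^1(t-r)_+\,dr .$$
This function is convex and $1$-Lipschitz, and it vanishes for $t\le0$. Since $H'(t)=\min\{(t)_+,1\}$, we have $H(2t)\le4H(t)$. By convexity,
$$H(t+t')\le2H(t)+2H(t').\tag{4.5}$$

**Lemma 4.4.** *Let $\pi_1,\dots,\pi_m$ be positive integers with sum $W\ge2$, and let*
$$T(\mathbf X)=\sum_{p<q}\pi_p\pi_qH(X_p-X_q).$$
*In time $m\operatorname{poly}(\log W)$ one can construct a function $\tilde T$ with*
$$T/4\le\tilde T\le(1+2\log_2W)\,T .$$
*It is the minimum, over auxiliary variables, of a sum of $O(m\log W)$ terms. Each term is a positive integer at most $W^2$ times $H$ of a difference of two variables.*

*Proof.* Replace item $p$ by $\pi_p$ consecutive tokens carrying the value $X_p$. Number the tokens $0,\dots,W-1$ and write $X(y)$ for the value of token $y$. Then $T=\sum_{y<y'}H(X(y)-X(y'))$.

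At level $r\ge0$, split the tokens into consecutive blocks $I_0,I_1,\dots$ of size $2^r$, the last possibly shorter. For each $j$ such that $I_j'=I_{j+2}\cup I_{j+3}$ is nonempty, define
$$T_{r,j}=2^r\min_z\Big[\sum_{y\in I_j}H(X(y)-z)+\sum_{y'\in I_j'}H(z-X(y'))\Big].$$
At most $\log_2W$ levels occur. Put
$$\tilde T=\sum_yH(X(y)-X(y+1))+\sum_{r,j}T_{r,j}.$$

If $y'-y\ge2$, consider the last level at which the block indices of $y$ and $y'$ differ by at least two. They then differ by at most three, so $(y,y')\in I_j\times I_j'$ for some $j$. By (4.5), the pairs in this rectangle contribute at most $4T_{r,j}$ to $T$. Hence $T\le4\tilde T$.

Conversely, the middle block $I_{j+1}$ has exactly $2^r$ tokens. Averaging over the choices $z=X(y'')$ with $y''\in I_{j+1}$ gives
$$T_{r,j}\le\sum_{y\in I_j,\ y''\in I_{j+1}}H(X(y)-X(y''))+\sum_{y''\in I_{j+1},\ y'\in I_j'}H(X(y'')-X(y')).$$
At a fixed level, each ordered pair occurs at most once in each of the two sums as $j$ varies. Thus $\sum_jT_{r,j}\le2T$, which gives the upper bound.

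Finally, $T_{r,j}$ vanishes unless its four blocks contain a boundary between items. Each of the $m-1$ boundaries lies in at most four such spans per level. Enumerate only these spans, and merge tokens of the same item. This leaves $O(m)$ terms per level. Only $m-1$ of the adjacent-token terms can be nonzero. ∎

**Proposition 4.5.** *Let $B\ge1$ and $A\le2^B$. Let $\mathbf w\in2^{-B'}\mathbb Z^m$ be interior, and let $R$ be the residual of $G$ at $\mathbf w$. In time $m\operatorname{poly}(B,B')$ one can construct a network function $N$ with $O(mB^3)$ arcs, none at the ground, such that*
$$N(\mathbf x)\le R(\mathbf x)+2^{-B}\quad\text{for all }\mathbf x,\qquad R(\mathbf x)\le O(B)\,N(\mathbf x)+2^{-B}\quad\text{if }\|\mathbf x\|_\infty\le2^B .$$
*Its capacities and costs are $O(B)$-bit dyadic numbers, regardless of $B'$.*

*Proof.* Let $\nabla G(\mathbf v)=\mathbf w$. By Lemma 4.3, compute $\tilde{\mathbf v}\in\zeta\mathbb Z^m$ with $\|\tilde{\mathbf v}-\mathbf v\|_\infty\le\zeta$, where the power of two $\zeta\le1/2$ is chosen below. Put
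$$l_p=\lfloor\tilde v_p\rfloor,\qquad s_{pq}=(x_p-v_p)-(x_q-v_q).$$

*Step 1: rounding the curvature.* Taylor's formula gives the following sum over ordered pairs:
$$R(\mathbf x)=\sum_{p,q}a_pa_q\int_0^\infty e^{-|v_p-v_q+r|}(s_{pq}-r)_+\,dr .$$
For $r\in[j,j+1]$, the numbers $v_p-v_q+r$ and $j+l_p-l_q$ differ by at most $3$. Hence
$$R\asymp R_1:=\sum_{p,q}a_pa_q\sum_{j\ge0}e^{-|j+l_p-l_q|}H(s_{pq}-j).$$

Let $R_2$ retain the terms with $|j+l_p-l_q|\le M$, for an integer $M\ge1$. Writing $y=j+l_p-l_q$, we have $H(s_{pq}-j)\le2\|\mathbf x\|_\infty+|y|+2$. Therefore
$$0\le R_1-R_2=O\big(A^2e^{-M}(\|\mathbf x\|_\infty+M)\big).\tag{4.6}$$

*Step 2: making the weights products.* For $0\le\nu\le M$, choose an integer $n_\nu\in[e^{M-\nu},2e^{M-\nu}]$. Create an item $(p,\nu)$ with
$$\text{weight }a_pn_\nu,\qquad\text{level }l_p+\nu,\qquad\text{value }X_{p,\nu}=x_p-v_p+l_p+\nu .$$
The total weight is $W\le4Ae^M$. Define
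$$T=\sum_{l_p+\nu\le l_q+\nu'}a_pa_qn_\nu n_{\nu'}H(X_{p,\nu}-X_{q,\nu'}).$$
For a term with level difference $j=l_q+\nu'-l_p-\nu\ge0$, the argument of $H$ is $s_{pq}-j$, and $\nu'-\nu=j+l_p-l_q$. Moreover,
$$\sum_{\nu'-\nu=y}n_\nu n_{\nu'}\in e^{2M-|y|}\,[1,5]\qquad\text{for }|y|\le M,$$
and this sum is empty for $|y|>M$. Consequently $T\asymp e^{2M}R_2$.

*Step 3: constructing the network.* Replace $\mathbf v$ by $\tilde{\mathbf v}$ in the values $X_{p,\nu}$. This changes $T$ by at most $2\zeta W^2$, uniformly in $\mathbf x$. Each value is now $x_p$ plus a known offset of modulus at most $M+1$.

Order the items by level in two ways, breaking ties in opposite directions. The sums of Lemma 4.4 for these two orders add up to between $T$ and $2T$. Applying that lemma to both gives a function $\tilde T$ with $O(mM\log W)$ terms and
$$T/4\le\tilde T\le O(\log W)\,T .$$

In each term, replace $H$ by
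$$\hat H(t)=\sum_{j=1}^{K}2^{-j}(t-2^{1-j})_+ .$$
Splitting the integral defining $H$ into dyadic intervals shows that $\hat H\le H\le2\hat H+2^{1-K}(t)_+$. Also $2^{1-K}(t)_+\le2\hat H+4^{1-K}$. Thus $\hat H\le H\le4\hat H+4^{1-K}$. We obtain a network function $\hat N$ with
$$\hat N\le\tilde T\le4\hat N+O\big(4^{-K}mMW^2\log W\big).$$

First take $M$ to be a sufficiently large constant multiple of $B$. Then (4.6) is a small multiple of $2^{-B}$ on the stated domain, and $\log W=O(B)$. Next take $K$ and $\log_2\zeta^{-1}$ to be sufficiently large constant multiples of $B$. Finally let $N=\varsigma\hat N$, where $\varsigma\asymp e^{-2M}/B$ is a power of two with a sufficiently small implied constant.

The first claimed inequality uses only $R_2\le R_1$ from (4.6), so it holds for all $\mathbf x$. The second holds on the stated domain. The number of arcs is $O(mMK\log W)=O(mB^3)$, and all capacities and costs have the asserted form. ∎

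The fidelity terms have a simpler representation.

**Lemma 4.6.** *Let $g$ satisfy item 2 of Assumption 2.1 with $B$ in place of $b$. Let $w$ be a $B'$-bit dyadic number with $|w|\le2^B$, and let $R$ be the residual of $g|_{[0,1]}$ at $w$. In time $\operatorname{poly}(B,B')$ one can construct a network function $N$ with $O(B)$ arcs and $O(B)$-bit dyadic data such that, on $[0,1]$,*
$$N\le R+2^{-B},\qquad R\le2N+2^{-B}.$$

*Proof.* Put $K=2^{2B+3}$ and $\xi=2^{-B}/(32K)$. Consider the interpolant of $g$ on the uniform grid with $K$ cells. Approximate its $j$th slope to within $\xi$ and add $2j\xi$. The resulting slopes are nondecreasing, and any one of them can be computed on demand. They define a convex function $\hat g$, with $\hat g(0)=g(0)$, such that
$$\|\hat g-g\|_\infty\le2^B/K+(2K+1)\xi\le2^{-B-2}.$$
The residual $\hat R$ of $\hat g$ at $w$ is therefore within $2^{-B-1}$ of $R$.

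Round each slope of $\hat R$ toward zero to a signed power of two, or to zero if its modulus is below $\xi$. The rounded slopes are nondecreasing and take $O(B)$ values, so bisection locates all their jumps. Let $N$ have these slopes and minimum zero on $[0,1]$. It is a nonnegative combination of $O(B)$ hinges $(t-r)_+$ and $(r-t)_+$. Integrating from a minimizer of $\hat R$ gives $N\le\hat R\le2N+\xi$. ∎

### 4.3. Dual refinement

The networks just constructed are coarse approximations. High accuracy is possible because they approximate residuals, and the minimum of the sum of the residuals is the current duality gap.

**Theorem 4.7.** *Consider*
$$\mathcal F(\mathbf u)=\sum_{i=1}^ng_i(u_i)+\sum_c\varrho_c\,G_c\big((\Pi_c\mathbf u+\boldsymbol\theta_c)/h_c\big),\qquad\mathbf u\in[0,1]^n,$$
*where $G_c$ is an exponential clique on $m_c$ coordinates and $\varrho_c,h_c$ are powers of two. Suppose that $S=n+\sum_cm_c\le2^\beta$ with $\beta\ge1$, that all clique data are $\beta$-bit dyadic numbers, and that the $g_i$ satisfy item 2 of Assumption 2.1 with $\beta$ in place of $b$.*

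*Then a point of $[0,1]^n$ with $O(\beta)$-bit dyadic entries and $\mathcal F(\mathbf u)\le\min\mathcal F+2^{-\beta}$ can be computed deterministically. This takes $O(\beta^2)$ minimum-cost flow computations, with $O(S\beta^3)$ arcs and $O(\beta)$-bit data, and $S\operatorname{poly}(\beta)$ further time.*

*Proof.* Let $c$ now index both kinds of terms, so that $\mathcal F(\mathbf u)=\sum_cF_c(\Pi_c\mathbf u)$. The unary terms are $+\infty$ outside $[0,1]$.

We maintain vectors $\mathbf w_c$ with $\sum_c\Pi_c^\top\mathbf w_c=\mathbf 0$, such that $h_c\mathbf w_c/\varrho_c$ is interior for every clique. Initially all are zero. Let $R_c$ be the residual of $F_c$ at $\mathbf w_c$, and put
$$\mathcal D=\sum_c\inf\big(F_c-\langle\mathbf w_c,\cdot\rangle\big),\qquad\Gamma=\min\mathcal F-\mathcal D .$$
Then
$$\mathcal F(\mathbf u)=\mathcal D+\sum_cR_c(\Pi_c\mathbf u).\tag{4.7}$$
Initially $\Gamma\le2^{O(\beta)}$. Interiority bounds the clique vectors by $2^{O(\beta)}$, and the balance equation gives the same bound for the unary ones.

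*One iteration.* Fix $B$ to be a sufficiently large constant multiple of $\beta$. Apply Proposition 4.5, after scaling and shifting, to each clique, and Lemma 4.6 to each unary term. We obtain network functions $N_c$ and errors $\eta_c=2^{\beta-B}$ such that $N_c\le R_c+\eta_c$ on the domain of $F_c$. For $\mathbf u\in[0,1]^n$, also
$$R_c(\Pi_c\mathbf u)\le\kappa N_c(\Pi_c\mathbf u)+\eta_c,\qquad1\le\kappa=O(B).$$
Write $\eta=\sum_c\eta_c\le2^{2\beta-B}$.

To each unary network add the hinges $(u_i-1)_+$ and $(-u_i)_+$, with a common integer capacity exceeding the sum of all other capacities. This preserves the inequalities and forces every minimizer into the box.

Apply Lemma 2.4 to obtain $\mathbf u$, $N^*$, $\boldsymbol\Delta_c$, and $e_c$. By (4.7),
$$\Gamma\le\mathcal F(\mathbf u)-\mathcal D\le\kappa N^*+\eta,\qquad N^*\le\Gamma+\eta .\tag{4.8}$$
Now replace $\mathbf w_c$ by $\mathbf w_c+\boldsymbol\Delta_c/2$. The balance equation is preserved. Furthermore,
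$$R_c-\tfrac12\langle\boldsymbol\Delta_c,\cdot\rangle=\tfrac12R_c+\tfrac12\big(R_c-\langle\boldsymbol\Delta_c,\cdot\rangle\big)\ge\tfrac12R_c+\tfrac12(e_c-\eta_c).\tag{4.9}$$
For a clique, the entries of $\boldsymbol\Delta_c$ sum to zero, so (4.9) preserves interiority. It also shows that $\mathcal D$ increases by at least $(N^*-\eta)/2$. With (4.8), this yields
$$\Gamma^{\mathrm{new}}\le\Big(1-\frac1{2\kappa}\Big)\Gamma+\eta .$$

*Termination.* After $t$ iterations, $\Gamma\le e^{-t/(2\kappa)}2^{O(\beta)}+2\kappa\eta$. By (4.8), the next network minimizer has error at most $\kappa(\Gamma+\eta)+\eta$. Our choice of $B$ makes this at most $2^{-\beta}$ for some $t=O(\beta^2)$.

All networks have capacities and costs in one fixed lattice $2^{-O(B)}\mathbb Z$. The vectors $\mathbf w_c$ therefore remain in half of that lattice. Since they are bounded by $2^{O(\beta)}$, bit lengths do not grow. The size and time bounds follow from Proposition 4.5 and Lemma 4.6. ∎

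### 4.4. The preconditioned iteration

It remains to return from $\psi_0$ to $\psi$.

*Proof of Theorem 2.2.* Let $\tau$ be the largest power of two with $12n^2\tau\le2^{-3b}$. Apply Lemma 3.1 with $\delta=\tau$, and construct $\bar\psi$ and $\psi_0$ as in Section 4.1. Define
$$F(\mathbf u)=\frac\tau2\|\mathbf u\|_2^2+\sum_{i<j}\tilde\gamma_{ij}\bar\psi(u_i-u_j),\qquad F_0(\mathbf u)=\frac\tau2\|\mathbf u\|_2^2+\sum_{i<j}\tilde\gamma_{ij}\psi_0(u_i-u_j).$$
Write $\phi(\mathbf u)=\sum_i\phi_i(u_i)$ and $\bar{\mathcal E}=\phi+F$. On the box, $|\bar{\mathcal E}-\mathcal E|\le3n^2\tau$. It thus suffices to minimize $\bar{\mathcal E}$ to within $2^{-3b-1}$. Let $\mathbf u^*$ be its minimizer.

Since the weights are nonnegative, Lemma 4.2 gives, throughout the box,
$$\tau\mathsf I\preccurlyeq\nabla^2F\preccurlyeq\nabla^2F_0\preccurlyeq\rho\,\nabla^2F,\qquad\rho=O(b^3),\qquad\|\nabla^2F_0\|\le2^{O(b)}.\tag{4.10}$$
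Let $D(\mathbf u,\mathbf v)=F_0(\mathbf u)-F_0(\mathbf v)-\langle\nabla F_0(\mathbf v),\mathbf u-\mathbf v\rangle$. From a point $\mathbf v$ of the box, the exact step is
$$\mathbf v^+=\operatorname*{arg\,min}_{\mathbf u\in[0,1]^n}\ \phi(\mathbf u)+\big\langle\nabla(F-F_0)(\mathbf v),\mathbf u\big\rangle+F_0(\mathbf u).\tag{4.11}$$

We recall the contraction argument of [6, 18]. Using the upper bound on $\nabla^2F$, the optimality of $\mathbf v^+$, and the lower bound on $\nabla^2F$, in that order, gives
$$\begin{aligned}\bar{\mathcal E}(\mathbf v^+)&\le\phi(\mathbf v^+)+F(\mathbf v)+\langle\nabla F(\mathbf v),\mathbf v^+-\mathbf v\rangle+D(\mathbf v^+,\mathbf v)\\&\le\phi(\mathbf u^*)+F(\mathbf v)+\langle\nabla F(\mathbf v),\mathbf u^*-\mathbf v\rangle+D(\mathbf u^*,\mathbf v)-D(\mathbf u^*,\mathbf v^+)\\&\le\bar{\mathcal E}(\mathbf u^*)+(1-\rho^{-1})D(\mathbf u^*,\mathbf v)-D(\mathbf u^*,\mathbf v^+).\end{aligned}$$
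Hence $D(\mathbf u^*,\mathbf v^+)\le(1-\rho^{-1})D(\mathbf u^*,\mathbf v)$.

*Computing a step.* Let $\xi=2^{-Cb}$, with $C$ a sufficiently large constant. The gradient in (4.11) has entries
$$\sum_j\tilde\gamma_{ij}\chi(v_i-v_j),\qquad\chi(t)=\int_0^t(k-k_0)(s)\,ds .$$
By (4.1) and item 4 of Assumption 2.1, $k$ has a piecewise polynomial approximation of any prescribed accuracy $2^{-O(b)}$, computable in time $\operatorname{poly}(b)$. So does each exponential in $k_0$: use Taylor polynomials on the two sides of its center up to distance $O(bh)$, and zero beyond. Integrating and applying Lemma 3.2 gives an $O(b)$-bit dyadic gradient with Euclidean error at most $\xi$.

With this gradient, (4.11) has the form of Theorem 4.7 by the observation after (4.3). Its unary terms absorb the linear term and $\tau u_i^2/2$. Its parameters are $\beta=O(b)$ and $S=O(\mathsf Ln\,b^{d+3})$. Solve it to within $\xi^2$. By $\tau$-strong convexity, the computed point $\hat{\mathbf v}$ satisfies
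$$\|\hat{\mathbf v}-\mathbf v^+\|_2\le\xi/\tau+\xi\sqrt{2/\tau}\le3\xi/\tau .$$

*Convergence.* By (4.10), $D(\mathbf u^*,\cdot)$ is bounded by $2^{O(b)}$ and is $2^{O(b)}$-Lipschitz on the box. Thus
$$D(\mathbf u^*,\hat{\mathbf v})\le(1-\rho^{-1})D(\mathbf u^*,\mathbf v)+2^{O(b)}\xi ,$$
where the exponent $O(b)$ does not depend on $C$. Also $D(\mathbf u^*,\mathbf v)\ge\frac\tau2\|\mathbf u^*-\mathbf v\|_2^2$, and $\bar{\mathcal E}$ is $2^{O(b)}$-Lipschitz. Starting from zero, $O(\rho b)=O(b^4)$ steps therefore reach the required accuracy.

Each step uses $O(b^2)$ flow computations with $O(\mathsf Ln\,b^{d+6})$ arcs. Theorem 2.3 gives the total time. ∎

## 5. Applications

### 5.1. Denoising and parameter learning

For Gaussian noise, the energy estimate controls the reconstruction itself.

**Corollary 5.1.** *Fix $d$, and let the kernel, $\mu$, and $\psi$ satisfy Assumption 2.1. Let $\mathbf f,\mathbf u_{\mathsf c}\in[0,1]^n$ and $\lambda>0$ have $b$-bit entries. Let $\mathbf u^*$ minimize*
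$$\frac\lambda2\|\mathbf u-\mathbf f\|_2^2+\mu\sum_{i<j}\gamma_{ij}\psi(u_i-u_j)$$
*over $\mathbb R^n$. In time $(\mathsf Ln)^{1+o(1)}\operatorname{poly}(b)$ one can compute $\mathbf u$ with $\|\mathbf u-\mathbf u^*\|_2\le2^{-b}$, and the training loss $\|\mathbf u^*-\mathbf u_{\mathsf c}\|_2^2$ to within $2^{-b}$.*

*Proof.* Clipping to $[0,1]$ increases no term, so $\mathbf u^*$ lies in the box. Strong convexity gives $\frac\lambda2\|\mathbf u-\mathbf u^*\|_2^2\le\mathcal E(\mathbf u)-\mathcal E(\mathbf u^*)$. On the box, the loss is $2\sqrt n$-Lipschitz. Apply Theorem 2.2 with a sufficiently large constant multiple of $b$. ∎

Each evaluation of the reduced objective in the bilevel framework of [19] therefore remains almost linear per training image when the lower-level regularizer is total variation or Huber. This holds for arbitrarily small $\lambda$, $\sigma_\ell$, and $\varepsilon$, at a cost polynomial in their bit lengths. We make no claim about globally minimizing the upper-level objective.

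Theorem 2.2 also permits $\phi_i(t)=\lambda|t-f_i|$ for impulse noise and $\phi_i=0$ on missing pixels for inpainting.

### 5.2. Segmentation with fully connected fields

The kernel (2.1) includes the sum of appearance and smoothness kernels in [17], with $d=5$.

**Corollary 5.2.** *Fix $d$, let the kernel and $\mu$ satisfy item 1 of Assumption 2.1, and let $\vartheta_1,\dots,\vartheta_n$ be $b$-bit numbers of either sign. A set $S$ that minimizes*
$$E(S)=\sum_{i\in S}\vartheta_i+\mu\sum_{i\in S,\ j\notin S}\gamma_{ij}$$
*to within $2^{-b}$ can be computed deterministically in time $(\mathsf Ln)^{1+o(1)}\operatorname{poly}(b)$.*

*Proof.* Take $\phi_i(t)=\vartheta_it$ and $\psi(t)=|t|$. The coarea formula gives
$$\mathcal E(\mathbf u)=\int_0^1E(\{i:u_i>s\})\,ds .$$
Hence $\min\mathcal E=\min E$, and some threshold set of $\mathbf u$ has energy at most $\mathcal E(\mathbf u)$.

Compute $\mathbf u$ to error $2^{-b-1}$. With the weights $\tilde\gamma$, the cut value of a set $S$ is
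$$Q^{-2}\sum_g\Big(\sum_{i\in S}a_{g,i}\Big)\Big(\sum_{j\notin S}a_{g,j}\Big).$$
Sorting $\mathbf u$ and updating these sums evaluates all threshold sets in time $\mathsf Ln\operatorname{poly}(b)$. Choose $\delta$ and the working precision so that every energy is evaluated to within $2^{-b-2}$, and return the best set. ∎

## 6. Conclusions

For Gaussian windows of fixed size and the convex edge-preserving potentials of Assumption 2.1, the full nonlocal model can be solved to high accuracy in time almost linear in the number of pixels. Up to subpolynomial factors in $\mathsf Ln$ and polynomial factors in the precision, this is the cost of one application of the kernel.

The theorem does not cover the isotropic nonlocal total variation of [14], which is not a sum of pair terms. Nor does it cover nonconvex potentials or convex potentials of increasing curvature, such as $|t|^p$ with $p>2$. The factor $b^{d+6}$ in the network size restricts the method to small windows. Some such restriction is expected, since high-accuracy Gaussian summation in logarithmic dimension requires nearly quadratic time under the Strong Exponential Time Hypothesis [4].

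The powers of $b$ have not been optimized, and the flow algorithm of Theorem 2.3 is not designed for practice. Any exact minimum-cost flow solver can be substituted for it. Whether the preconditioner is competitive on images of realistic size remains to be tested.
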